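# Decision Trees with Short Explainable Rules: The Exact Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree is easier to interpret when its paths are short and involve few distinct attributes. Souza, Cicalese, Laber and Molinaro showed that, for $n$ objects, one tree computable in polynomial time is an $O(\log n)$-approximation for four measures at once: worst-case and average depth, and worst-case and average explanation size.

This paper determines exactly which four leading constants can be achieved together, assuming $P\neq NP$. In particular, for every $\varepsilon>0$, one tree achieves ratio $(\sqrt2+\varepsilon)\ln n$ for both worst-case measures and ratio $(\frac{1+\sqrt2}{2}+\varepsilon)\ln n$ for both average measures. Neither constant can be lowered, even if the other pair of measures is ignored. Each measure alone has threshold $\ln n$, so asking for shallow trees and short explanations together has a computational price, and we identify that price.

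## 1 Introduction

Decision trees are a standard choice when predictions must be explained, since each prediction comes with a rule, namely its root-to-leaf path. The number of tests in this rule is its *depth*. Souza et al. [1] proposed to count also its distinct attributes, and called this number the *explanation size*. The two criteria can disagree. Checking whether an attribute lies in an interval takes two tests but mentions one attribute.

The main algorithmic result of [1] (Theorem 3 there) is a simultaneous $O(\log n)$-approximation for the worst-case and average versions of both criteria. The order of growth is optimal. This leaves open the constants, and whether optimizing one criterion makes the other harder to approximate.

**Our contributions.** We describe the set of achievable quadruples of constants by two inequalities. Theorem 1 gives a deterministic polynomial-time algorithm for every quadruple in the set. Theorem 2 shows that every other quadruple is NP-hard to achieve. Table 1 lists some consequences.

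*Table 1: Ratios achieved by one tree. The last three rows are in units of $\ln n$, up to an additive $\varepsilon$. No entry in them can be lowered while the rest of its row is kept, unless $P=NP$.*

| | $\mathrm{expl}_{wc}$ | $\mathrm{depth}_{wc}$ | $\mathrm{expl}_{avg}$ | $\mathrm{depth}_{avg}$ |
|---|---|---|---|---|
| [1] | $O(\log n)$ | $O(\log n)$ | $O(\log n)$ | $O(\log n)$ |
| balanced | $\sqrt2$ | $\sqrt2$ | $\frac{1+\sqrt2}{2}$ | $\frac{1+\sqrt2}{2}$ |
| explanations first | $1$ | $2$ | $1$ | $2$ |
| depth first | $2$ | $1$ | $2$ | $1$ |

These results concern approximability. The running time is polynomial for fixed $\varepsilon$, but its degree and constants are very large. We report no experiments and do not propose the algorithm as a practical replacement for the one in [1].

## 2 Related work

**Decision trees with provable guarantees.** For worst-case depth alone, the greedy algorithm studied by Moshkov [9] has a ratio governed by the logarithm of the number of pairs of objects from different classes, which can be about $2\ln n$. Cicalese et al. [4] obtain $O(\log n)$ simultaneously for worst-case and expected cost.

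Explicit constants have mostly been studied for *identification*, where each object is its own class. For average cost, Adler and Heeringa [2] obtain $1+\ln n$ with uniform weights and binary tests, and Zhuo and Nagarajan [13] obtain $8(1+\ln n)$ in general. Szyfelbein [12] obtains $3.65\log_2 n$ for worst-case cost together with $7.3\log_2 n$ for average cost. None of these works considers explanation size.

**Optimizing several criteria.** Saettler et al. [11] study the tradeoff between worst-case and expected cost. Theorems 1 and 2 of [1] describe which combinations of depth and explanation size *exist*. Our tradeoff concerns which combinations can be *found*. A standard approach to bicriteria problems is to optimize a weighted sum of the criteria [8]. In our setting the balanced average constant requires interleaving two kinds of moves along individual paths, while keeping both worst-case bounds.

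**Techniques we borrow.** Three-way splits and the simulation of multiway tests come from [1]. Following the majority answers through an optimal tree is a classical argument; see [13] for a recent use. We also use the round-or-cut paradigm [3], the relaxation method for linear inequalities [10], a reweighting argument in the style of Clarkson [5], and weight rounding as in [7].

## 3 Model

We use the model of [1]. There is a set $O$ of $n$ objects and a set $A$ of ordinal attributes. Each object $o$ has values $a(o)$, a class $c(o)$ and a weight $w(o)\ge0$. Put $W=w(O)$. Objects of different classes differ in some attribute, and there are at least two classes. A decision tree uses tests "$a(o)<t$?" and must classify all objects correctly.

**Depth and explanation size of a tree.** There are two *criteria* $i\in\{E,D\}$. The $E$-length of a leaf is the number of distinct attributes on its path, and its $D$-length is the number of tests. The $i$-length of an object is that of its leaf. We write $\mathrm{len}_{i,wc}(T)$ for the maximum $i$-length of an object and $\mathrm{len}_{i,avg}(T)$ for the $w$-weighted sum of the $i$-lengths. Thus $\mathrm{len}_{E,wc}=\mathrm{expl}_{wc}$, and so on.

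These are the four *measures* $\nu$, and $\mathrm{OPT}_\nu$ is the optimum of $\nu$ alone. Deleting tests that do not split the objects reaching them increases no measure. We may therefore assume that trees have fewer than $n$ internal nodes.

## 4 Tradeoff between the approximation ratios

Consider positive numbers $(\alpha_E,\alpha_D,\beta_E,\beta_D)$, and let $\rho_i=\min\{\alpha_i,\beta_i\}$. Call the quadruple **admissible** if

$$\alpha_E\,\alpha_D\ge2,\tag{1}$$

$$\rho_E,\rho_D\ge1\quad\text{and}\quad\sqrt{\rho_E\rho_D}+\sqrt{(\rho_E-1)(\rho_D-1)}\ge\sqrt2.\tag{2}$$

**Theorem 1.** *Fix an admissible quadruple and $\varepsilon>0$. There is a deterministic polynomial-time algorithm that, on every instance with $n$ larger than a constant, returns a tree $T$ satisfying, for both $i\in\{E,D\}$:*

1. *(Worst-case metrics)* $\ \mathrm{len}_{i,wc}(T)\le(\alpha_i+\varepsilon)\ln n\cdot\mathrm{OPT}_{i,wc}$.
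2. *(Average metrics)* $\ \mathrm{len}_{i,avg}(T)\le(\beta_i+\varepsilon)\ln n\cdot\mathrm{OPT}_{i,avg}$.

**Observation 1.** *The choice $\alpha_E=\alpha_D=\sqrt2$ and $\beta_E=\beta_D=\frac{1+\sqrt2}2$ meets both (1) and (2) with equality.*

The proof is in Appendices A and C. Here is where the two conditions come from. Let $E^*$ and $D^*$ be the optimal explanation size and depth. Imitating a tree with short explanations uses about $E^*\ln n$ attributes, each possibly tested on both sides. Its cost in (explanation size, depth) is $(E^*,2E^*)\ln n$. Imitating a shallow tree costs $(D^*,D^*)\ln n$.

Condition (1) says that one of these two vectors always fits the budget. Condition (2) says that some convex combination of them does.

In the worst case the two strategies cannot be combined, because they may work on eliminating different classes. In the average case, a long stretch of tests occurs only when almost all the weight lies in one class. Both strategies then eliminate the other classes, and their progress adds up.

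### 4.1 Lower bound

**Theorem 2.** *If a quadruple is not admissible, then for some $\varepsilon>0$ no polynomial-time algorithm has the guarantees of Theorem 1, unless $P=NP$. This holds already with two classes and attribute values in $\{-1,0,1\}$.*

**Remark 1.** The proof (Appendix B) derives (1) from the two worst-case guarantees alone. It derives (2) from any one guarantee on explanation size together with any one on depth. Hence each constant in Observation 1 is optimal even when the other pair of measures is ignored.

## 5 A polynomial-time algorithm

We first allow an additive error, which Appendix A then removes.

**Theorem 3.** *Fix an admissible quadruple and $\varepsilon>0$. There are constants $\Gamma,n_0$ and an algorithm with the following property. Given an instance with positive weights and an integer $n\ge\max\{n_0,|O|\}$, it runs in time polynomial in $n$ and the input size, and returns a tree $T$ such that, for both $i$,*

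$$\mathrm{len}_{i,wc}(T)\le\big((\alpha_i+\varepsilon)\mathrm{OPT}_{i,wc}+\Gamma\big)\ln n,$$

$$\mathrm{len}_{i,avg}(T)\le\big((\beta_i+\varepsilon)\mathrm{OPT}_{i,avg}+\Gamma W\big)\ln n.$$

The algorithm has three ingredients. It *learns* which objects share a leaf in each of four optimal trees. It uses this information to maintain a *potential* of range $n^{1+O(\varepsilon)}$, where counting misclassified pairs would give range $n^2$. Finally, a *ledger* decides which of the two strategies to follow.

Normalize $W=1$ and assume there are at least two classes. Increasing the constants slightly, assume that the $\alpha_i$ and $\rho_i$ are rational and larger than $1$. It suffices to prove the theorem with $\rho_i$ in place of $\beta_i$ and $O(\varepsilon)$ in place of $\varepsilon$, for rational $\varepsilon\le1/100$. The notation $O(\cdot)$ hides dependence on the quadruple, and $O_\varepsilon(\cdot)$ also hides dependence on $\varepsilon$.

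**Parameters.** Let $N=\lceil n^\varepsilon\rceil$, $\xi=N^{-3}$, $J=\lceil1/\varepsilon\rceil+3$ and $M=\lceil1/\varepsilon\rceil+1$. Set

$$\gamma_0=\varepsilon^3/4,\qquad \pi_j=\varepsilon\gamma_{j-1}^2/4,\qquad\gamma_j=\varepsilon^2\pi_j/8\quad(1\le j\le J),\qquad\theta=\gamma_J.$$

Choose a constant $\eta>0$ with $\eta\le\pi_J^2/4$ and $\ln(1/\eta)\ge4M/\varepsilon^4$. Finally, let

$$\Lambda_0=\left\lceil\frac{1+\ln(2n/\xi)}{1-2\varepsilon}\right\rceil,\qquad\Lambda=(1+4\varepsilon)\Lambda_0=(1+O(\varepsilon))\ln n.$$

### 5.1 Learning the optimal trees

For each measure $\nu$, with criterion $i$, fix an optimal tree $T_\nu$. For $0\le k<n$, let $e^*_\nu(k,o,o')=1$ if $o$ and $o'$ reach the same leaf of $T_\nu$ and this leaf has $i$-length at most $k$. Otherwise let it be $0$.

The algorithm keeps an estimate $e_\nu$ of this table, initially zero. Its entries lie in $[0,1]$ and vanish on pairs from different classes. It also keeps an integer guess $G_\nu$ of $\mathrm{OPT}_\nu$, initially $1$.

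A **complaint against $\nu$** is a linear form $F$ on tables, whose coefficient vector $f$ has $\|f\|_1\le2$, such that

$$G_\nu\ge\mathrm{OPT}_\nu\ \Longrightarrow\ F(e^*_\nu)\ge F(e_\nu)+\theta.$$

After a complaint, we add $\theta f/4$ to $e_\nu$, clip the entries to $[0,1]$, and reset the entries for different classes to zero. We then round to multiples of $1/\lceil16n^3/\theta^2\rceil$. If more than $8n^3/\theta^2$ complaints have been made under the current guess $G_\nu$, we increase it by $1$.

The algorithm repeatedly runs Algorithm 1 below. Each run ends with a complaint or with the output tree.

### 5.2 Moves and the ledger

At a node with object set $S$, let $z$ be a coordinatewise median of $S$. The two **sides** of an attribute $a$ are $\{o\in S:a(o)<z_a\}$ and $\{o\in S:a(o)>z_a\}$. Each has at most $|S|/2$ objects.

A *move of type $D$* removes one side, using one test. A *move of type $E$* removes both sides of one attribute, using at most two tests. Each nonempty removed side becomes a child, and so does the rest of $S$. A move of type $i$ is charged $\kappa_{ii'}$ in criterion $i'$, where $\kappa_{ED}=2$ and the other three values are $1$.

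Put $K=\min_iG_{i,wc}$ and $L_i=\min\{G_{i,wc},2K\}$. By (1), we can rename $E,D$ as $1,2$, in some order, so that

$$\kappa_{12}L_1\le\alpha_2L_2.\tag{3}$$

Write $\kappa=\kappa_{21}$ and $B=\alpha_1L_1$.

A **plan** for a pair $\ell=(\ell_1,\ell_2)$ of positive numbers is a number $\lambda\in[0,1]$ with

$$\lambda\ell_1+(1-\lambda)\kappa\ell_2\le\rho_1\ell_1,\qquad\lambda\kappa_{12}\ell_1+(1-\lambda)\ell_2\le\rho_2\ell_2.\tag{4}$$

Lemma 2 shows that a plan always exists.

A **ledger** stores a progress $\tau$, a cost $\chi$ and a pool $u$, all initially $0$. Its *allowance* is $Q=(B\Lambda-\chi)/(\Lambda-\tau)$. On a request $\ell$, it computes a plan $\lambda$. It answers "type 2" if

$$\kappa\ell_2<Q,\qquad\lambda<1,\qquad u\ge\frac{\lambda}{(1-\lambda)\ell_2},\tag{5}$$

and "type 1" otherwise. *Recording* an answer $i$ adds $1/\ell_i$ to $\tau$ and $\kappa_{i1}$ to $\chi$. Recording type 1 also adds $1/\ell_1$ to $u$. Recording type 2 withdraws $\lambda/((1-\lambda)\ell_2)$ from $u$.

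### 5.3 Building a tree

Each node inherits a copy of its parent's state. The state consists of:

- masses $m(o)$, initially $1$;
- a phase $j$, initially $0$;
- numbers $\ell_1,\ell_2$, initially $0$;
- an *early* ledger and a *late* ledger.

With $Q$ the allowance of the late ledger, define

$$R_1=L_1,\qquad R_2=\min\{L_2,\lceil Q/\kappa\rceil\}.$$

A **region** is a set $\{o'\in S:e_\nu(k,o,o')>\gamma_j\}$, where $o\in S$, $\nu$ is a measure with criterion $i$, and $k\le R_i$.

For a class $b$ and $Y\subseteq S$, let

$$\mu_b(Y)=m(Y)+\xi\,|\{o\in Y:c(o)\ne b\}|.$$

The **potentials** are

$$\Psi_b=\mu_b(S),\qquad\Psi=\min_b\Psi_b,\qquad\Psi_*=m(S)+\xi|S|.$$

Let $b^\#$ be a class with the most objects in $S$, so that $\Psi=\Psi_{b^\#}$. Let $b^w$ be a class with the most weight in $S$.

The node is **sparse** if $\xi|S|\le\varepsilon\Psi$, and **dense** otherwise. The **gain** of $Y$ for *target* $b$ is $m(Y)/\Psi_*$ at a sparse node and $\mu_b(Y)/\Psi_b$ at a dense node.

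The *greedy move* of type $i$ for target $b$ is the move of that type whose removed set has the largest gain $g$. Its **rate** is $r_i(b)=(1-2\varepsilon)/g$, which is $\infty$ if $g=0$. Note that $r_E(b)\le r_D(b)\le2r_E(b)$.

Let $\hat r_i=r_i(b^w)$ if class $b^w$ has weight at least $(1-\varepsilon)w(S)$ in $S$, and $\hat r_i=\infty$ otherwise. Let $h$ be the largest value of $w(Y)/w(S)$ over the sides $Y$, and put

$$x_i=\min\{\hat r_i,\ R_i,\ \varepsilon^3/h\}.$$

---

**Algorithm 1** (at a node with object set $S$; afterwards, recurse on the children)

1. If $S$ has a single class, create a leaf and return.
2. If some side has more than $\eta|S|$ objects, remove it and skip the remaining lines. Otherwise the node is **tight**.
3. Apply the following rules as long as possible, giving priority to (a).
   - (a) If $\Psi\le n/N^{j+1}$, increase $j$ and set to zero every mass smaller than $1/N$.
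   - (b) If some region has mass larger than $\gamma_j\Psi$, halve all masses in it.
4. Set $\ell_i\leftarrow\max\{\ell_i,x_i\}$ for both $i$. The node is **calm** if $\min\{\hat r_i,R_i\}\le\varepsilon^3/h$ for both $i$, and **restless** otherwise.
5. Abort the run and complain (Lemma 6) if one of the following holds.
   - (F1) The node is calm and $\hat r_i>R_i=L_i$ for some $i$.
   - (F2) The node is calm and dense, $b^w\ne b^\#$, and $\max_i\hat r_i>\varepsilon^2K$.
   - (F3) The node is restless and $r_i(b^\#)>R_i$ for both $i$.
6. A calm node is *early* if $\min_i\ell_i\le\varepsilon K$, and *late* otherwise. If it is early and $b^w$ has changed since the preceding calm node, first replace the early ledger by a fresh one. Submit $(\ell_1,\ell_2)$ to the ledger of the same name as the node. Make the greedy move of the answered type for target $b^w$. Record the answer only in the child that holds the objects not removed.
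7. Number the restless nodes along the path. At numbers $1,M+1,2M+1,\dots$, make a *weight move*, which removes a heaviest side. At the others, choose $i$ with $r_i(b^\#)\le R_i$ and make the greedy move of type $i$ for target $b^\#$.

---

Once the tree is complete, let $\ell^*_i$ be the final value of $\ell_i$ on the path of an object drawn from $w$. If $\mathbb E[\ell_i^*]>(1+3\varepsilon)G_{i,avg}$ for some $i$, we complain (Lemma 7). Otherwise we output the tree. Appendix C contains the analysis.

## 6 Conclusion

Conditions (1) and (2) characterize the leading constants that a polynomial-time algorithm can guarantee for depth and explanation size, in the worst case and on average. In particular, the best common ratio for all four measures is $\sqrt2\ln n$. It remains open whether these thresholds can be approached by an algorithm as simple and fast as the one in [1].

# Appendix

## A Proof of Theorem 1

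We derive Theorem 1 from Theorem 3, with error $O(\varepsilon)$.

If $W=0$, use unit weights. Otherwise add $\varepsilon W/n^2$ to every weight. This raises each average optimum by at most $\varepsilon W\le\varepsilon\,\mathrm{OPT}_{i,avg}$. So we may assume that all weights are positive.

Let $M_2=\lceil\Gamma/\varepsilon\rceil$ and $M_1=\lceil(2M_2+\Gamma)/\varepsilon\rceil$. A partial tree *resolves* an object if the leaf of that object contains a single class. We compute two partial trees, each minimizing the unresolved weight:

- a threshold tree $P_1$ of depth at most $M_1$;
- a multiway tree $P_2$ of depth at most $M_2$, in which a test reveals the value of an attribute.

Exhaustive recursion finds both in time $(n|A|)^{O(M_1+M_2)}$ times a polynomial.

Comparing $P_1$ with truncations of optimal trees shows that its unresolved weight is at most $\mathrm{OPT}_{D,avg}/M_1$. It also shows that $P_1$ resolves everything if $\mathrm{OPT}_{D,wc}\le M_1$.

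A threshold tree can be simulated by a multiway tree that queries each attribute when it is first needed. Hence $P_2$ leaves weight at most $\mathrm{OPT}_{E,avg}/M_2$ unresolved, and it resolves everything if $\mathrm{OPT}_{E,wc}\le M_2$.

Apply Theorem 3, with parameter $n$, to the set $O'$ of objects resolved by neither tree, and call the result $T'$. The optima for $O'$ are at most those for $O$.

The final tree runs $P_1$, then $P_2$, then $T'$. It stops as soon as the object is resolved and skips tests that split nothing. Each multiway test is simulated by binary search, which uses one attribute and at most $2\ln n$ tests.

Beyond the multiplicative terms of Theorem 3, the costs are the following.

- Every object pays at most $M_1$ in depth and $M_1+M_2$ in explanation size. Both are at most $\varepsilon\ln n$ for large $n$, and $\mathrm{OPT}_{i,wc}\ge1$ and $\mathrm{OPT}_{i,avg}\ge W$.
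- A further depth of $(2M_2+\Gamma)\ln n\le\varepsilon M_1\ln n$ is charged only to objects not resolved by $P_1$.
- A further explanation size of $\Gamma\ln n\le\varepsilon M_2\ln n$ is charged only to objects not resolved by $P_2$.

By the properties of $P_1$ and $P_2$, these costs add at most $2\varepsilon\ln n\cdot\mathrm{OPT}_\nu$ to each measure $\nu$. ∎

## B Proof of Theorem 2

We use the theorem of Dinur and Steurer [6, Corollary 1.5]. For every $\delta>0$, it is NP-hard to approximate Set Cover within $(1-\delta)$ times the natural logarithm of the instance size. In particular, it is NP-hard within $(1-\delta)\ln|U|$, where $U$ is the universe.

The set of admissible quadruples is closed. So it suffices to rule out the guarantees with $\varepsilon=0$ for each inadmissible quadruple.

Let $k$ be the optimal cover size. Instances with bounded $k$ can be solved exactly. We may therefore assume that $k$ and $|U|$ exceed any given constant, and $o(1)$ below refers to this limit.

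**Construction of the attributes.** Fix integers $s\le t\le2s$.

- For each $2s$-tuple of sets, create a *two-sided* attribute. Its value is $-1$ on the union of the first $s$ sets, $+1$ on the remaining elements of the other $s$ sets, and $0$ elsewhere.
- For each $t$-tuple of sets, create a *one-sided* attribute. Its value is $1$ on the union of the tuple and $0$ elsewhere.

All of $U$ can be separated from the zero vector using $\lceil k/2s\rceil$ two-sided attributes. It can also be separated using $\lceil k/t\rceil$ tests on one-sided attributes. In both instances below it follows that

$$\mathrm{OPT}_{E,\cdot}\le\lceil k/2s\rceil,\qquad\mathrm{OPT}_{D,\cdot}\le\lceil k/t\rceil.\tag{6}$$

In the second instance this is needed only for the worst-case measures.

**Necessity of (2).** The objects are the elements of $U$, with class $1$ and weight $0$, and the zero vector $z$, with class $0$ and weight $1$.

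Consider the path of $z$ in the returned tree. Let $X$ be the number of attributes for which the path separates both $-1$ and $+1$ from $0$. Let $Y$ be the number of other attributes on the path. The $i$-length of $z$ is at most both $\mathrm{len}_{i,wc}$ and $\mathrm{len}_{i,avg}$. So (6) gives

$$X+Y\le\rho_E\lceil k/2s\rceil\ln n,\qquad2X+Y\le\rho_D\lceil k/t\rceil\ln n.$$

Every element leaves this path. The path therefore yields a set cover of size at most

$$2sX+tY=(2t-2s)(X+Y)+(2s-t)(2X+Y)\le(1+o(1))\,f(t/s)\,k\ln|U|,$$

where $f(y)=\rho_E(y-1)+\rho_D(2/y-1)$. It remains to find a rational $y\in[1,2]$ with $f(y)<1$.

If $\rho_E<1$, take $y=2$. If $\rho_D<1$, take $y=1$. Otherwise, the failure of (2) implies $\rho_E\rho_D<2$. Squaring $\sqrt{(\rho_E-1)(\rho_D-1)}<\sqrt2-\sqrt{\rho_E\rho_D}$ then gives

$$2\sqrt{2\rho_E\rho_D}-\rho_E-\rho_D<1.$$

The left-hand side is $f(y)$ at $y=\sqrt{2\rho_D/\rho_E}\in(1,2)$. A nearby rational $y$ works.

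**Necessity of (1).** By the previous part, we may assume $\alpha_E,\alpha_D\ge1$. If $\alpha_E\alpha_D<2$, choose $s,t$ with $\alpha_D<t/s<2/\alpha_E$.

The objects are two copies $U_0,U_1$ of $U$, which form the two classes. The two-sided attributes are as above on $U_0$ and vanish on $U_1$. The one-sided attributes are as above on $U_1$ and vanish on $U_0$. Separating either copy from the zero vector classifies all objects, so (6) holds.

Follow the zero vector in the returned tree until one of the copies has been entirely eliminated. If this copy is $U_0$, each test contributes at most $s$ sets, and we obtain a cover of size at most

$$s\cdot\mathrm{depth}_{wc}(T)\le(1+o(1))\frac{s\alpha_D}{t}\,k\ln|U|.$$

If it is $U_1$, each attribute contributes at most $t$ sets, and we obtain a cover of size at most

$$t\cdot\mathrm{expl}_{wc}(T)\le(1+o(1))\frac{t\alpha_E}{2s}\,k\ln|U|.$$

Both coefficients are smaller than $1$. ∎

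## C Proof of Theorem 3

### C.1 The estimates and the ledger

**Lemma 1.** *We always have $G_\nu\le\lceil\mathrm{OPT}_\nu\rceil$, and there are $O_\varepsilon(n^4)$ complaints in total.*

*Proof.* Suppose $G_\nu\ge\mathrm{OPT}_\nu$. Adding $\theta f/4$ lowers $\|e_\nu-e_\nu^*\|_2^2$ by at least $\theta^2/2-\theta^2/4$. Clipping and resetting do not raise it, and rounding raises it by at most $\theta^2/8$. This quantity lies in $[0,n^3]$. So there are at most $8n^3/\theta^2$ complaints under this guess, and the guess is never increased. The second claim follows because $\mathrm{OPT}_\nu<n$. ∎

**Lemma 2.** *Every pair of positive numbers has a plan.*

*Proof.* Let $P_1=\kappa\ell_2-\rho_1\ell_1$ and $P_2=\kappa_{12}\ell_1-\rho_2\ell_2$. If $P_1\le0$, take $\lambda=0$. If $P_2\le0$, take $\lambda=1$.

Otherwise $\rho_1\rho_2<\kappa\kappa_{12}=2$, and (4) reads

$$(1-\lambda)P_1\le\lambda(\rho_1-1)\ell_1,\qquad\lambda P_2\le(1-\lambda)(\rho_2-1)\ell_2.$$

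This system is solvable if $P_1P_2\le(\rho_1-1)(\rho_2-1)\ell_1\ell_2$. By the AM–GM inequality,

$$P_1P_2=(2+\rho_1\rho_2)\ell_1\ell_2-\kappa\rho_2\ell_2^2-\kappa_{12}\rho_1\ell_1^2\le\big(\sqrt2-\sqrt{\rho_1\rho_2}\big)^2\ell_1\ell_2.$$

Condition (2) finishes the proof. ∎

**Lemma 3.** *Suppose that the recorded requests of a ledger are coordinatewise nondecreasing, have entries at least $1/2$, and satisfy $\ell_1\le L_1$. Suppose also that $\tau$ stays below $\Lambda$. Let $\bar\ell$ be an upper bound on these requests. Then:*

1. *$Q$ is nondecreasing, and so $Q\ge B$.*
2. *The recorded moves cost at most $\rho_i\bar\ell_i(\Lambda+2)+2$ in criterion $i$.*
3. *If $\kappa\bar\ell_2<B$, then $\Lambda$ in Item 2 can be replaced by the final value of $\tau$.*

*Proof.* Per unit of progress, a type 1 move costs $\ell_1<B$ in criterion 1, and a type 2 move costs $\kappa\ell_2<Q$. Item 1 follows by induction.

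Spread the cost of each type 1 move evenly over the progress it puts in the pool. Each type 2 move forms a *bundle* together with the progress it withdraws. A fraction $\lambda$ of the progress of this bundle is of type 1. By (4) and monotonicity, the bundle costs at most $\rho_i\ell_i$ per unit of progress. It remains to pay for the final pool.

If there is no type 1 move, we are done. Otherwise consider the last one. Let $\ell$ be its request and $\lambda$ its plan, and let $\tau',\chi',u',Q'$ describe the state just before it. Let $v$ be the positive part of $u'$ minus all later withdrawals.

The final pool contains between $v$ and $v+1/\ell_1$ units, each costing at most $\kappa_{1i}\ell_1$. So it costs at most $\kappa_{1i}\ell_1v+2$. Also, $v$ plus the progress of all bundles is at most the final value $\tau$.

We claim that

$$(1-\lambda)v\le\lambda y,\tag{7}$$

where $y=2$ if $\kappa\ell_2<Q'$, and $y=\Lambda-\tau+2$ otherwise. Given (7), we have $v\le\lambda(v+y)$, and (4) yields $\kappa_{1i}\ell_1v\le\rho_i\ell_i(v+y)$. The total cost is then at most $\rho_i\bar\ell_i(\tau+y)+2$, which proves Items 2 and 3.

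To prove (7), suppose first that $\kappa\ell_2<Q'$. Since (5) failed, either $\lambda=1$ or $(1-\lambda)u'<\lambda/\ell_2\le2\lambda$. In both cases (7) holds.

Now suppose that $\kappa\ell_2\ge Q'$. In criterion 1, bundles cost at most $B$ per unit, so $\chi'\le B(\tau'-u')+\ell_1u'$. Therefore

$$\kappa\ell_2(\Lambda-\tau')\ge B\Lambda-\chi'\ge B(\Lambda-\tau')+(B-\ell_1)u'.$$

That is, $u'\le\sigma(\Lambda-\tau')$ with $\sigma=(\kappa\ell_2-B)/(B-\ell_1)\ge0$.

Let $\lambda'$ be the plan of this request or of any later one. By (4) and monotonicity, $\lambda'\ell_1+(1-\lambda')\kappa\ell_2\le B$, which means $\sigma(1-\lambda')\le\lambda'$. Hence, if the later type 2 moves have total progress $p$, they withdraw at least $\sigma p$. Since $\tau=\tau'+1/\ell_1+p$, we obtain

$$v\le\sigma(\Lambda-\tau'-p)\le\sigma(\Lambda-\tau+2).$$

Together with $\sigma(1-\lambda)\le\lambda$, this gives (7). ∎

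### C.2 Progress along a path

Fix a path. The potentials never increase along it, and they lie in $[\xi,2n]$ wherever $S$ has two classes. In particular $j\le J$.

A tight node is an **exit** if the path enters a removed side, and a **step** otherwise. An exit multiplies $|S|$ by at most $\eta$, and a non-tight node multiplies it by at most $1-\eta$. So

$$\#\text{exits}\le\frac{\ln n}{\ln(1/\eta)},\qquad\#\text{non-tight nodes}=O_\varepsilon(\ln n).\tag{8}$$

**Lemma 4.** *Consider the steps with greedy moves, and let $r$ denote the rate of the move made. The sum of $1/r$ is:*

1. *at most $\Lambda_0$ over the steps with any one fixed target;*
2. *at most $\Lambda_0$ over the steps that are sparse or have target $b^\#$;*
3. *at most $3\Lambda_0$ over all of them.*

*Proof.* The relative decreases of any one potential sum to at most $1+\ln(2n/\xi)$. A step of gain $g$ has $1/r=g/(1-2\varepsilon)$.

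A sparse step lowers every potential by a fraction at least $g$. A dense step with target $b$ lowers $\Psi_b$ by the fraction $g$, and if $b=b^\#$ it lowers $\Psi$ by at least that fraction. This gives Items 1 and 2.

If $b\ne b^\#$, then class $b$ has at most $|S|/2$ objects, so $\Psi_b\ge\Psi_*/2$. A dense step with this target lowers $\Psi_*$ by a fraction at least $g/2$. Item 3 follows. ∎

We now establish some invariants by induction along the path. Assume that so far every ledger has $\tau<\Lambda$.

By Lemma 3, $Q\ge B$ and $R_2$ is nondecreasing. Thus $K/2\le R_i\le2K$. It follows that $x_1,x_2$ are within a factor $4$ of each other, and so are $\ell_1,\ell_2$. Moreover $\ell_i\le L_i$.

At a calm node, $x_i=\min\{\hat r_i,R_i\}\ge1/2$. If the run does not abort there, then $\hat r_1\le R_1$. So both $\hat r_i$ are finite, and class $b^w$ has weight at least $(1-\varepsilon)w(S)$. We claim that the answered type $i$ satisfies

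$$r_i(b^w)\le\ell_i.\tag{9}$$

It suffices to show $\hat r_i\le R_i$, and there are three cases.

- At an early node, one of the rates is at most $\varepsilon K$. So both are at most $2\varepsilon K<K/2$.
- At a late node with $i=1$, we have just seen that it holds.
- At a late node with $i=2$, suppose $\hat r_2>R_2$. Then $R_2=x_2\le\ell_2<Q/\kappa$, so $R_2=L_2$. This is (F1).

By (9) and Lemma 4(1), each early ledger has $\tau\le\Lambda_0$.

Give a late step of type $i$ the *nominal progress* $1/\ell_i$, and give a restless greedy step of type $i$ the nominal progress $1/R_i$. In both cases this is at most $1/r$. Lemma 4(2) covers all these steps except the dense late steps with $b^w\ne b^\#$.

Since (F2) does not occur, those steps have $r\le\varepsilon^2K$. By Lemma 4(3) there are at most $3\varepsilon^2K\Lambda_0$ of them, and each has nominal progress at most $1/(\varepsilon K)$. Hence

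$$\text{total nominal progress}\le(1+3\varepsilon)\Lambda_0<\Lambda.\tag{10}$$

This closes the induction. Lemma 4 also gives

$$\#\text{early steps}\le6\varepsilon K\Lambda_0,\qquad\#\text{restless greedy steps}\le2K\Lambda_0.\tag{11}$$

### C.3 The complaints

Consider a tight node after Line 3, and a measure $\nu$ with criterion $i$. Route the median $z$ through $T_\nu$. Let $d$ be the $i$-length of its leaf, and let $Z$ be the set of objects of $S$ that reach this leaf.

At each test on the path of $z$, the objects of $S$ that leave the path lie in a single side of the tested attribute. This has three consequences.

- **(a)** $S\setminus Z$ is covered by the sets removed by $d$ moves of type $i$. In particular, $w(S\setminus Z)\le2dh\,w(S)$.
- **(b)** Let $0<x\le d$. An object of $i$-length less than $x$ leaves the path at one of its first $\lceil x\rceil-1$ tests if $i=D$. If $i=E$, it leaves at a test on one of the first $\lceil x\rceil-1$ distinct attributes. So such objects have weight at most $2xh\,w(S)$ in $S$.
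- **(c)** Any leaf reached by more than $\eta|S|$ objects of $S$ is the leaf of $z$. Otherwise these objects would all lie in one side.

For $k\le R_i$, define the linear form

$$q_k(e)=\Psi^{-2}\sum_{o,o'\in S}m(o)\,m(o')\,e(k,o,o').$$

Its coefficients sum to at most $1$, because $m(S)\le\Psi$. Rule 3(b) no longer applies, so $\sum_{o'}m(o')e_\nu(k,o,o')\le2\gamma_j\Psi$ for every $o\in S$. Thus

$$q_k(e_\nu)\le2\gamma_j\le\varepsilon^3/2.\tag{12}$$

**Lemma 5.**

1. *Suppose that $d\le k\le R_i$ and $d<r_i(b)$. Suppose also that the node is sparse or that all objects of $Z$ have class $b$. Then $q_k(e_\nu^*)>\varepsilon^2$.*
2. *If $d\le x_i$ and $d<\hat r_i$, then $q_{R_i}(e^*_\nu)>\varepsilon^2$.*

*Proof.* For Item 1, suppose that $m(Z)\le\varepsilon\Psi$. At a sparse node, $m(S\setminus Z)\ge\Psi_*-2\varepsilon\Psi$. At a dense node, $\mu_b(S\setminus Z)\ge\Psi_b-\varepsilon\Psi$. In both cases $S\setminus Z$ has gain at least $1-2\varepsilon$. By (a), this gives $r_i(b)\le d$, a contradiction. Hence $q_k(e^*_\nu)\ge m(Z)^2/\Psi^2>\varepsilon^2$.

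For Item 2, (a) gives $w(S\setminus Z)\le2\varepsilon^3w(S)$. So $Z$ has class $b^w$ and $\hat r_i=r_i(b^w)$. Apply Item 1. ∎

**Lemma 6.** *Whenever Line 5 aborts, a complaint can be computed.*

*Proof.* **Case 1: (F1), or (F3) at a sparse node.** Write $\tilde r_i=\hat r_i$ under (F1) and $\tilde r_i=r_i(b^\#)$ under (F3). Some $i$ has $\tilde r_i>R_i=L_i$; under (F3), take $i=1$.

We may assume that $L_i=G_{i,wc}$. Otherwise $L_i=2K$, and the other criterion $i'$ has $\tilde r_{i'}>K=R_{i'}=G_{i',wc}$, so we use $i'$ instead. When $i'=2$, the equality $R_2=K$ holds because $Q\ge B\ge2K$.

Let $\nu=(i,wc)$. If $G_\nu\ge\mathrm{OPT}_\nu$, then $d\le R_i<\tilde r_i$. Under (F1) we have $x_i=R_i$, and Lemma 5(2) applies. Under (F3), Lemma 5(1) applies. So $q_{R_i}(e^*_\nu)>\varepsilon^2$, and by (12) the form $q_{R_i}$ is a complaint against $\nu$.

**Case 2: (F2), or (F3) at a dense node.** Call an object *passive* if its mass is zero.

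At most $n/N^{j-1}$ objects of $S$ are not passive. This is clear for $j=0$. For $j\geq 1$, when phase $j$ began the total mass was at most $n/N^j$, and the surviving masses were at least $1/N$.

Since the node is dense, $|S|>\varepsilon N^3\Psi>\varepsilon n/N^{j-2}$. So all but a fraction $1/(\varepsilon N)$ of $S$ is passive. In particular $j\ge1$.

Each halving made before phase $j$ multiplied $\Psi$ by at most $1-\gamma_{j-1}/2$. Since $\ln(2n/\xi)\le2\ln n$, there were at most $4\ln n/\gamma_{j-1}$ such halvings. Each passive object took part in more than $\log_2N\ge\varepsilon\ln n$ of them.

Put $\varphi=\varepsilon\gamma_{j-1}/4$. By averaging, every nonempty set of passive objects has at least a fraction $\varphi$ of its members in one region halved before phase $j$.

A region contains a single class. Applying this fact to all passive objects of $S$ shows that class $b^\#$ has at least $\varphi(1-1/(\varepsilon N))|S|$ objects. For large $n$, the set $X$ of passive objects of class $b^\#$ therefore satisfies $|X|\ge\varphi|S|/2\ge\pi_j|S|$.

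Now apply the same fact to $X$. It gives a measure $\nu$ with criterion $i$, an object $o$ of class $b^\#$, and an index $k$, such that the form

$$p(e)=\frac1{|X|}\sum_{o'\in X}e(k,o,o')$$

has $p(e_\nu)\ge\varphi\gamma_{j-1}=\pi_j$. We have $k\le R_i$ because $R_i$ is nondecreasing.

Take $F=q_k-\varepsilon^2p$. By (12),

$$F(e_\nu)\le2\gamma_j-\varepsilon^2\pi_j=-\tfrac34\varepsilon^2\pi_j.$$

We show that $F(e_\nu^*)\ge-\frac14\varepsilon^2\pi_j$. This makes $F$ a complaint against $\nu$, since $\varepsilon^2\pi_j/2\ge\theta$.

The bound is clear if $p(e^*_\nu)\le\pi_j/4$. Otherwise the leaf of $o$ in $T_\nu$ has $i$-length at most $k$, and it is reached by more than $\pi_j^2|S|/4\ge\eta|S|$ objects of $S$. By (c), it is the leaf of $z$. So $d\le k$ and $Z$ has class $b^\#$.

- Under (F3), Lemma 5(1) gives $q_k(e^*_\nu)>\varepsilon^2$. Hence $F(e^*_\nu)>0$.
- Under (F2), calmness gives $\varepsilon^2K\le\varepsilon^3/h$, that is, $hK\le\varepsilon$. Since $d\le2K$, (a) gives $w(S\setminus Z)\le4\varepsilon w(S)$. Then $Z$ has class $b^w\ne b^\#$, which is impossible. ∎

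**Lemma 7.** *If a completed tree has $\mathbb E[\ell_i^*]>(1+3\varepsilon)G_{i,avg}$, then a complaint against $\nu=(i,avg)$ can be computed.*

*Proof.* For a tight node $v$ with object set $S_v$, let $\omega_v$ be $w(S_v)$ times the increase of $\ell_i$ at $v$. Then $\sum_v\omega_v=\mathbb E[\ell_i^*]$. Let $q^v$ be the form $q_{R_i}$ of node $v$, and set

$$F=\frac{\sum_v\omega_v\,q^v}{\sum_v\omega_v}.$$

By (12), $F(e_\nu)\le\varepsilon^3/2$.

Call $v$ *good* if $q^v(e^*_\nu)\le\varepsilon^2$. At a good node, $d\ge x_i$ by Lemma 5(2). By (b), objects of total weight at least $(1-\varepsilon)w(S_v)$ in $S_v$ then have $i$-length at least $x_i$ in $T_\nu$.

For each $y\ge0$, the nodes at which $\ell_i$ first exceeds $y$ have disjoint object sets, and they have $x_i>y$. So $(1-\varepsilon)$ times the total weight of the good ones is at most the weight of the objects of $i$-length greater than $y$ in $T_\nu$. Integrating over $y$ gives

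$$(1-\varepsilon)\sum_{v\text{ good}}\omega_v\le\mathrm{OPT}_\nu.$$

If $G_\nu\ge\mathrm{OPT}_\nu$, the good nodes therefore carry at most a fraction $\frac1{(1-\varepsilon)(1+3\varepsilon)}\le1-\varepsilon$ of $\sum_v\omega_v$. Hence $F(e^*_\nu)\ge\varepsilon^3\ge F(e_\nu)+\theta$. ∎

**Running time.** Every move splits its object set, so a run makes fewer than $n$ moves. Line 3 makes $O_\varepsilon(\ln n)$ halvings per path. All rates and requests have polynomial bit length, and the ledger entries are sums of fewer than $n$ terms computed from them. By Lemmas 1, 6 and 7, the algorithm outputs a tree in polynomial time. It remains to bound the measures of this tree.

### C.4 The bounds on the worst case

Fix a path. The number of weight moves on it is at most $1+\varepsilon$ times the number of other restless nodes, where the $1$ is an additive term. By (8) and (11), the non-tight nodes, exits, early steps and weight moves together cost

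$$O(\varepsilon K\Lambda)+O_\varepsilon(\ln n).$$

What remains are the late steps and the restless greedy steps. By (10), their total nominal progress is less than $\Lambda$.

*Criterion 2.* By (3), each unit of nominal progress costs at most $\max\{\kappa_{12}L_1,L_2\}\le\alpha_2L_2$. The total is at most $\alpha_2L_2\Lambda$.

*Criterion 1.* Let $\tau,\chi,Q$ be the final values of the late ledger. The late steps cost $\chi$. The restless greedy steps have nominal progress at most $\Lambda-\tau$. Since the allowance is nondecreasing, each unit of it costs at most $\max\{R_1,\kappa R_2\}\le Q+2$. The total is at most

$$\chi+(Q+2)(\Lambda-\tau)\le(\alpha_1L_1+2)\Lambda.$$

By Lemma 1, $K\le L_i\le\mathrm{OPT}_{i,wc}$. The worst-case bounds of Theorem 3 follow.

### C.5 The bounds on the average case

Fix a criterion $i$ and draw an object from $w$. The output tree satisfies

$$\mathbb E[\ell^*_i]\le(1+3\varepsilon)(\mathrm{OPT}_{i,avg}+1).$$

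It therefore suffices to bound the expected cost by $(\rho_i+O(\varepsilon))\,\mathbb E[\ell^*_i]\ln n+O_\varepsilon(\ln n)$. By (8), we may ignore the non-tight nodes and the calm exits.

**Restless nodes.** At a restless node, one of $x_1,x_2$ equals $\varepsilon^3/h$. So $1/h\le4\ell_i^*/\varepsilon^3$ on every path through the node.

A weight move is an exit with conditional probability $h$. The expected number of weight moves thus equals the expectation of $\sum1/h$, where the sum is over the weight moves at which the object exits. By (8), this is at most

$$\frac{\ln n}{\ln(1/\eta)}\cdot\frac{4\,\mathbb E[\ell_i^*]}{\varepsilon^3}\le\frac\varepsilon M\,\mathbb E[\ell_i^*]\ln n.$$

Each path has at most $M$ restless nodes per weight move. So the restless nodes cost $O(\varepsilon)\,\mathbb E[\ell_i^*]\ln n$ in expectation.

**Calm steps up to the last change of class.** Let $v^\dagger$ be the last calm node on the path that is followed by a calm node with a different class $b^w$. Let $\ell^\dagger$ be the value of $\ell_i$ at $v^\dagger$, or $0$ if there is no such node. By (9) and Lemma 4(3), there are at most $12\ell^\dagger\Lambda_0$ calm steps up to and including $v^\dagger$.

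Fix $y\ge0$. Consider a calm node $v$ that is the first calm node on its path with $\ell_i>y$, and let $b$ be its class $b^w$. An object that passes through $v$ and has $\ell^\dagger>y$ must later reach a calm node with $b^w\neq b$.

The topmost such nodes below $v$ have disjoint object sets. Each of them has at least a fraction $1-\varepsilon$ of its weight outside class $b$. Since $S_v$ has weight at most $\varepsilon w(S_v)$ outside class $b$, their total weight is at most $2\varepsilon w(S_v)$.

Summing over $v$ gives $\Pr[\ell^\dagger>y]\le2\varepsilon\Pr[\ell^*_i>y]$, and so $\mathbb E[\ell^\dagger]\le2\varepsilon\,\mathbb E[\ell^*_i]$. These steps therefore cost $O(\varepsilon)\,\mathbb E[\ell_i^*]\ln n$ in expectation.

**The remaining calm steps.** These steps have a common target. They are recorded in the late ledger and in at most one early ledger. That early ledger was opened after $v^\dagger$, or is the initial one if $v^\dagger$ does not exist.

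The final values of $\tau$ in these two ledgers sum to at most $\Lambda$. Indeed, if the early ledger records a step, then all late steps come after it and have the same target, so (9) and Lemma 4(1) apply. Otherwise (10) applies.

If $\kappa\ell_2^*<B$, then Lemma 3(3) applies to both ledgers. The cost is at most $\rho_i\ell_i^*(\Lambda+4)+4$.

If $\kappa\ell_2^*\ge B$, then $\ell_i^*\ge K/8$. By (11), the early steps cost $O(\varepsilon\ell_i^*\Lambda)$. By Lemma 3(2), the late steps cost at most $\rho_i\ell^*_i(\Lambda+2)+2$.

In both cases the cost is at most $(\rho_i+O(\varepsilon))\ell_i^*\ln n+4$ for large $n$. Adding the three contributions proves the average bounds, and with them Theorem 3. ∎
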